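# Recovering the Parameter of a Generalized Linear Model with Unknown Link: One Sort and One Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A canonical generalized linear model (GLM) is determined by a vector $u\in\mathbb R^n$ and a link function. Acharyya and Ghosh gave a convex program for an unknown link. Their guarantee needs a uniformly convex negative entropy and a regularizer, and it bounds the distance to a noiseless minimizer that can be far from $u$. For $N$ observations we give a convex program with $O(N\log N)$ terms and no tuning parameter. Its error bound concerns $u$ itself and holds for every design, every exponential family and every signal strength. The constants are absolute, and no term measures the complexity of the link. For all log-concave families, the estimator is locally minimax up to logarithms at every design with small leverage and no gaps.

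## 1 Introduction

Fitting a GLM usually begins with a guess at its link. Acharyya and Ghosh [1] avoid the guess by minimizing a Bregman divergence jointly over the parameter $w$ and the convex function $\phi$ that generates the link. Their Theorems 5 and 6 bound the distance between the minimizers for noisy and for noiseless responses.

This does not recover $u$. Suppose that $y=Xu$ and that $\phi(y)=y^2/4$ is admissible. Then $(u/2,\phi)$ has zero loss. With the penalty $\|w\|^2$, the minimizer therefore has norm at most $\|u\|/2$ at every sample size.

Two observations show how to do better. Given the unordered pair $\{y_i,y_k\}$, the log-odds of the observed assignment against the swapped one are $\langle u,x_i-x_k\rangle(y_i-y_k)$. The link has cancelled, and what remains is a logistic regression. Liang and Qin [12] sum this loss over all pairs. That takes quadratic time and gives too much weight to crowded ranges of the response. We show that its error can be of order $N^{-1/4}$ where nearly $N^{-1/2}$ is attainable.

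We instead sort the responses and keep each pair with probability inversely proportional to the difference of its ranks. In the model of [1, Theorem 6] we prove the following.

- With no regularity assumption, the error is $O(n\log^2N)$ in an explicit Hellinger-type distance (Theorem 1).
- For bounded natural parameters and any centered design, this gives $\frac1N\|X(\hat w-u)\|^2=O(n\log^2N/N)$ (Corollary 1). For Gaussian designs, the squared relative error has this order uniformly over $1\le\|u\|\le cN/\log N$ (Corollary 2).
- For log-concave families, a lower bound matches up to logarithms, design by design (Theorem 2).

There are three limits. We use the exponential family law of the responses, and not only their means. We do not estimate the link. The matching lower bound requires conditions that Theorem 1 does not.

## 2 Background

**Notation:** The rows $x_1,\dots,x_N\in\mathbb R^n$ of $X$ are fixed, $N\ge3$, and $L=\log N$. We write $\theta_i=\langle u,x_i\rangle$, and $v_i=\langle v,x_i\rangle$ for $v\in\mathbb R^n$. The positive constants $c,C$ may change from line to line. They are absolute unless stated otherwise.

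**Exponential family:** For a $\sigma$-finite measure $\nu$ on $\mathbb R$, let $\psi(t)=\log\int e^{ty}\nu(dy)$. The responses are independent, with
$$y_i\sim P_i(dy)=e^{\theta_iy-\psi(\theta_i)}\nu(dy).\tag{1}$$
Both $u$ and $\nu$ are unknown. We assume only that each $\psi(\theta_i)$ is finite. As in [1], the link is $g=\psi'$. Put $\bar P=\sum_iP_i$.

**Bregman divergence:** We write $D_\psi(\theta\|t)=\psi(\theta)-\psi(t)-g(t)(\theta-t)=\int_t^\theta(\theta-r)\psi''(r)\,dr$.

**Logistic loss:** Let $\ell(\alpha)=\log(1+e^{-\alpha})$, and define
$$\beta(\alpha,\alpha')=\tfrac12\ell(\alpha)+\tfrac12\ell(\alpha')-\ell\big(\tfrac{\alpha+\alpha'}2\big),\qquad h=1-e^{-\beta}.$$
Then $h\le\min\{1,\beta\}$ is the squared Hellinger distance between coins with log-odds $\alpha$ and $\alpha'$. The quantity $2\beta$ is the integral of $\min\{|r-\alpha|,|r-\alpha'|\}\,\ell''(r)$ over the interval between $\alpha$ and $\alpha'$. Hence $h$ increases as $\alpha'$ moves away from $\alpha$. Since $\ell''(r)\ge e^{-|r|}/4$,
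$$h(\alpha,\alpha')\ge c\,e^{-|\alpha|}\min\{1,(\alpha-\alpha')^2\}.\tag{2}$$

**Counting:** A list of $m$ affine functions on $\mathbb R^n$ has at most $(m+1)^n$ sign patterns in $\{-,+\}^m$, and at most $(2m+1)^n$ in $\{-,0,+\}^m$. By Vizing's theorem, a graph of maximum degree $\Delta$ splits into $\Delta+1$ matchings.

**Tail bounds:** A sum of independent $[0,1]$-valued variables with mean $\mu$ exceeds $2\mu+\tau$ with probability at most $e^{-\tau}$ (Chernoff's bound). If $R_1,R_2,\dots$ are finitely many adapted variables in $[0,K]$, then with probability at least $1-e^{-\tau}$,
$$\sum_kR_k\ge\tfrac12\sum_k\mathbb E[R_k\mid\text{past}]-K\tau.\tag{3}$$
Indeed, $e^{-r}\le1-r/2$ on $[0,1]$, so $\exp\{\sum_k(\frac12\mathbb E[R_k\mid\text{past}]-R_k)/K\}$ has mean at most one.

## 3 Formulation

Rank the responses, breaking ties by independent uniform labels, and let $r_i$ be the rank of $y_i$. Independently of the data, draw a graph $E$ on $\{1,\dots,N\}$ that contains each edge $\{j,l\}$ independently with probability $1/|j-l|$. Write $i\sim k$ if $i<k$ and $\{r_i,r_k\}\in E$. Our cost function is
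$$J(w)=\sum_{i\sim k}\ell(\alpha_{ik}(w)),\qquad \alpha_{ik}(w)=\langle w,x_i-x_k\rangle(y_i-y_k).\tag{4}$$
It is convex. We let $\hat w$ be any point within $1$ of the infimum of $J$ over a set containing the true parameter, for example over $\mathbb R^n$.

**Size:** Each degree in $E$ has mean at most $4L$. By Chernoff's bound, the maximum degree $\Delta$ is at most $12L$ with probability at least $1-N^{-3}$. In that case (4) has $O(N\log N)$ terms.

**Measuring the error:** Model (1) includes cases where $u$ is not identifiable, so a universal bound needs a distance adapted to the instance. Let $[y,y']$ be the closed interval with endpoints $y$ and $y'$, and put
$$W(y,y')=\frac1{L+\bar P[y,y']},\qquad H(w)=\sum_{i<k}\mathbb E\Big[W(y_i,y_k)\,h\big(\alpha_{ik}(u),\alpha_{ik}(w)\big)\Big].\tag{5}$$
The function $H$ is deterministic, vanishes at $u$, and is nondecreasing along rays from $u$. Sections 5.2 and 6 bound it below by quadratic forms.

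## 4 Optimization

The graph can be drawn in expected time $O(N\log N)$, using geometric skips for each value of $|j-l|$. The responses are sorted once. After that, $J$ and $\nabla J$ cost $O(Nn+|E|)$: form $Xw$, pass over the edges, and multiply by $X^\top$. The gradient is Lipschitz, so accelerated gradient descent has its usual $O(T^{-2})$ guarantee after $T$ steps.

A geometric rate, obtained in [1] for noiseless data, is also available here for noisy data. Let $R\ge\|u\|$ and $K=\sum_{i\sim k}\|x_i-x_k\|\,|y_i-y_k|$. On the ball of radius $R$ we have $|J-J(0)|\le RK$. The ellipsoid method therefore has error at most $2RKe^{-T/(2n^2)}$ after $T$ steps [5, Theorem 2.4]. It finds $\hat w$ with $O(n^2\log(2+RK))$ gradient evaluations.

## 5 Performance Guarantees

### 5.1 Every Design and Every Link

Two steps are needed. The first shows that $u$ nearly minimizes $J$. The second shows that the sampled pairs capture the distance $H$.

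**Lemma 1.** *Conditionally on $E$, with probability at least $1-\delta$,*
$$J(u)-\inf J\le(\Delta+1)\big(nL+\log(1/\delta)\big).$$

*Proof.* Condition on the sorted responses $z_1\le\dots\le z_N$ and their tie-breaking labels. By (1), the ranks have probability proportional to $\exp\sum_i\theta_iz_{r_i}$.

Split $E$ into $\Delta+1$ matchings. Fix one of them, $M$, with $m\le N/2$ edges, and let $J_M$ be its part of (4). Condition further on the observation at each unmatched rank, and on the unordered pair of observations at each edge of $M$. Only the orientations of the edges remain random, and their law factorizes.

For an edge $e=\{j<l\}$ carrying observations $i<k$, put $\xi_e=(z_l-z_j)(x_k-x_i)$. Let $\epsilon_e=1$ if $r_k=l$, and $\epsilon_e=-1$ otherwise. Define
$$Q_w(\epsilon)=\prod_{e\in M}\big(1+e^{-\epsilon_e\langle w,\xi_e\rangle}\big)^{-1}.$$
The orientations have law $Q_u$, and $J_M(w)=-\log Q_w(\epsilon)$. The conditional mean of $\exp\{J_M(u)-\inf J_M\}$ is therefore $\sum_\epsilon\sup_wQ_w(\epsilon)$.

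Let $T_e$ be independent standard logistic variables. Then $Q_w(\epsilon)$ is the probability that the numbers $\langle w,\xi_e\rangle-T_e$ have signs $\epsilon$. This is at most the probability that some $w$ produces those signs. Summing over $\epsilon$ gives the expected number of sign patterns, which is at most $(m+1)^n\le N^n$.

Finally, $J(u)-\inf J\le\sum_M(J_M(u)-\inf J_M)$. Convexity of the exponential gives
$$\mathbb E\exp\{(J(u)-\inf J)/(\Delta+1)\}\le N^n,$$
and Markov's inequality completes the proof. □

Lemma 1 also shows that an explicit sublevel set of $J$ is a convex confidence set for $u$, valid for every link and sample size.

**Lemma 2.** *With probability at least $1-4N^{-3}$, for all $w\in\mathbb R^n$,*
$$\sum_{i\sim k}h(\alpha_{ik}(u),\alpha_{ik}(w))\ge cH(w)-CnL^2.$$

*Proof.* **Counts.** Let $A_k$ be the event that every closed interval $I$ contains at most $7(L+\bar P(I))$ of $y_1,\dots,y_k$. These events decrease with $k$. To verify $A_N$, it suffices to check the at most $N^2$ intervals whose endpoints are observations. Conditioning on the endpoints and applying Chernoff's bound with $\tau=5L$ gives $\Pr(A_N)\ge1-N^{-3}$.

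We have three bounds:
$$\frac1{|r_i-r_k|}\ge\frac{W(y_i,y_k)}7\quad\text{on }A_N,\tag{6}$$
$$\sup_y\sum_{i<k}W(y_i,y)\le CL\quad\text{on }A_{k-1},\text{ for each fixed }k,\tag{7}$$
$$\sup_y\int W(y,y')\,\bar P(dy')\le2\int_0^N\frac{dr}{L+r}\le CL.\tag{8}$$
Bound (6) is immediate. For (7), the $j$th nearest observation on either side of $y$ has weight at most $7/j$. Bound (8) follows from the quantile transform on each side of $y$. Atoms cause no difficulty because the intervals are closed.

**Discretization.** The $(i,k)$ term of $H$ depends on $w$ only through $\gamma=\langle w-u,x_i-x_k\rangle$. Call it $F_{ik}(\gamma)$. This function is continuous, takes values in $[0,1]$, vanishes at zero, and is nondecreasing in $|\gamma|$ on each half-line.

On each half-line, and for each multiple of $N^{-2}$ attained there, mark the point nearest zero that attains it. Round $\gamma$ toward zero to the nearest marked point. Rounding cannot increase $h$, whatever the responses are, and it decreases $H$ by at most one in total.

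The array of rounded values is determined by the signs of at most $2N^4$ affine functions of $w$. It therefore belongs to a deterministic set of at most $N^{6n}$ arrays.

**Concentration.** Fix an array, and let $h_{ik}\in[0,1]$ be the resulting function of $(y_i,y_k)$. Put $W_{ik}=W(y_i,y_k)$ and $\tau=(6n+3)L$. We apply (3) three times.

First, condition on the data and use the independence of the edges:
$$\sum_{i\sim k}h_{ik}\ge\frac12\sum_{i<k}\frac{h_{ik}}{|r_i-r_k|}-\tau.$$
Second, take $R_k=1_{A_{k-1}}\sum_{i<k}W_{ik}h_{ik}$, which is at most $CL$ by (7). On $A_N$ this gives
$$\sum_{i<k}W_{ik}h_{ik}\ge\frac12\sum_iU_i-CL\tau,\qquad U_i=\sum_{k>i}\mathbb E[W_{ik}h_{ik}\mid y_i].$$
Third, the $U_i$ are independent and at most $CL$ by (8), so
$$\sum_iU_i\ge\frac12\sum_{i<k}\mathbb E[W_{ik}h_{ik}]-CL\tau.$$
Chain these inequalities using (6). The union bound over arrays costs $3N^{6n}e^{-\tau}=3N^{-3}$. □

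**Theorem 1.** *For every $X$, $\nu$ and $u$ in model (1), with probability at least $1-1/N$,*
$$H(w)\le C\big([J(w)-J(u)]_++n\log^2N\big)\qquad\text{for all }w\in\mathbb R^n.$$
*In particular, $H(\hat w)\le Cn\log^2N$.*

*Proof.* Since $h\le\beta$,
$$\begin{aligned}\sum_{i\sim k}h(\alpha_{ik}(u),\alpha_{ik}(w))&\le\tfrac12J(u)+\tfrac12J(w)-J\big(\tfrac{u+w}2\big)\\&\le\tfrac12\big(J(w)-J(u)\big)+J(u)-\inf J.\end{aligned}$$
Apply Lemma 2, the bound $\Delta\le12L$, and Lemma 1 with $\delta=N^{-2}$. The failure probability is at most $5N^{-3}+N^{-2}\le1/N$. □

### 5.2 Recovery in Familiar Norms

The first consequence covers logistic, Poisson and Gaussian regression alike. Centering the design loses nothing, because a common shift of the $\theta_i$ is absorbed into $\nu$.

**Corollary 1.** *Let $\sum_ix_i=0$ and $\|Xu\|_\infty\le R$. Suppose $\nu$ is not a point mass and $\psi$ is finite on $[-R,R]$. Compute $\hat w$ over $\{w:\|Xw\|_\infty\le R\}$. With probability at least $1-1/N$,*
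$$\tfrac1N\|X(\hat w-u)\|^2\le C_{\nu,R}\,\frac{n\log^2N}N.$$

*Proof.* Constants here depend on $\nu$ and $R$. Choose two disjoint compact intervals of positive $\nu$-measure. Every $P_i$ gives each of them mass at least $c$. Also $W\ge1/(2N)$, and $|v_i|\le2R$ for $v=\hat w-u$. By (2),
$$H(\hat w)\ge\frac cN\sum_{i<k}(v_i-v_k)^2=c\|Xv\|^2.\qquad\square$$

Next we take the strongly convex and smooth class of [1], and let the signal grow almost linearly in $N$.

**Corollary 2.** *Let the $x_i$ be independent $\mathcal N(0,I_n)$ vectors, and let $0<a\le g'\le b$ on $\mathbb R$. Suppose $N\ge CnL^2$ and $1\le\|u\|\le cN/L$. Let $v=\hat w-u$, and let $v_\perp$ be its component orthogonal to $u$. With probability at least $1-3/N$,*
$$\|v_\perp\|^2+\frac{\|v\|^2}{\|u\|^2}\le C\,\frac{n\log^2N}N.$$
*The constants depend only on $a$ and $b$.*

*Proof.* Put $B=\|u\|$, so that $\theta_i\sim\mathcal N(0,B^2)$. Consider the blocks $[3j,3j+3)$ for $0\le j<\lceil B\rceil$. Since $N/B\ge CL$, the tail bounds of Section 2 give two properties with probability at least $1-1/N$. Each third of each block contains at least $m=\lceil cN/B\rceil$ of the $\theta_i$. No unit interval contains more than $CN/B$ of them.

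In each block, choose $m$ points from the first third and $m$ from the last. Split the complete bipartite graph between them into $m$ perfect matchings. Combining the blocks gives $m$ edge-disjoint matchings, each with at least $cN$ pairs satisfying $1\le|\theta_i-\theta_k|\le3$.

Take such a pair. The difference $y_i-y_k$ has variance at least $2a$. Its fourth moment is at most $C$, because $\psi''\le b$ makes the responses sub-Gaussian. By the Paley–Zygmund and Chebyshev inequalities, with probability at least $c$ we have $|y_i-y_k|\ge c$ and both responses lie within $C$ of $g(\theta_i)$. That window has $P_l$-mass at most $C/(1+(\theta_l-\theta_i)^2)$, so its $\bar P$-mass is at most $CN/B$. By (2), the pair contributes at least $c(B/N)\min\{1,(v_i-v_k)^2\}$ to $H(u+v)$.

Now condition on the $\theta_i$ and fix $v=v_\parallel u/B+v_\perp$. Within one matching, the differences $v_i-v_k$ are independent normal variables with mean $v_\parallel(\theta_i-\theta_k)/B$ and variance $2\|v_\perp\|^2$. Each has modulus at least $|v_\parallel|/B+\|v_\perp\|$ with probability at least $1/5$.

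The sets $\{x:|\langle v,x\rangle|\ge\gamma\}$ have VC dimension $O(n)$. By the Vapnik–Chervonenkis inequality, with probability at least $1-1/N$, a tenth of the pairs in every matching satisfy this lower bound, simultaneously for all $v$. Thus
$$H(u+v)\ge cN\min\{1,\|v_\perp\|^2+v_\parallel^2/B^2\}.$$
Theorem 1, applied conditionally on $X$, completes the proof. □

### 5.3 Equal Weights Lose a Power of $N$

**Proposition 1.** *There are designs with $n=1$ and Gaussian $\nu$ such that, for large even $N$, the minimizer of $\sum_{i<k}\ell(\alpha_{ik}(w))$ has error at least $cN^{-1/4}$ with probability at least $1/2$. On the same designs, $|\hat w-u|\le CL^{3/2}N^{-1/2}$ with probability at least $1-1/N$.*

*Proof.* Let $u=1$, $y_i\sim\mathcal N(x_i,1)$ and $m=\lfloor\sqrt N\rfloor$. One cluster has $m$ points at $0$ and $m$ points at $1$. The other clusters are $\{jN,jN+1\}$ for $1\le j\le N/2-m$. Each small cluster contributes at least $c\min\{1,(w-1)^2\}/L$ to $H$. Theorem 1 gives the second claim.

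With probability tending to one, $|y_i-x_i|\le L$ for all $i$. Pairs from different clusters then have $\alpha_{ik}(1)\ge N^2/2$. Together they contribute $o(1)$ to the derivative of the all-pairs loss on $[1/2,3/2]$.

The remaining loss has at most $2N$ nonconstant terms, so its second derivative is $O_P(N)$ uniformly in $w$. Its derivative at $1$ is a sum of terms $d\,\ell'(d)$ with $d\sim\mathcal N(1,2)$, each of mean zero. The small clusters contribute $O_P(\sqrt N)$.

The large cluster contributes a two-sample U-statistic with $m^2$ terms. It is nondegenerate, since the conditional mean of the kernel given one response is unbounded. Divided by $m^{3/2}$, it therefore has a nondegenerate normal limit. So with probability at least $1/2$, the derivative at $1$ has modulus at least $cN^{3/4}$ and has no zero within $c'N^{-1/4}$ of $1$. □

## 6 Log-Concave Case

We now ask whether any method could extract more from a given design. Let $\nu$ have a log-concave density. Examples are the Gaussian and exponential families and the Gamma families of shape at least one. All constants remain absolute.

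### 6.1 The Information in a Design

A log-concave density with mean $\mu$ and standard deviation $\sigma$ has value in $[1/(8\sigma),1/\sigma]$ at $\mu$, and satisfies $\mathbb Ee^{c|y-\mu|/\sigma}\le C$ [13, Section 5]. Hence the domain of $\psi$ is open, and so $g$ maps it bijectively onto the interior of the support [4].

Put $\sigma(t)=\sqrt{\psi''(t)}$. We describe a point by any of three coordinates: $t$, the mean $y=g(t)$, or the arc length $s$. They are related by $ds=\sigma\,dt$ and $dy=\sigma\,ds$. The moment bound gives $|\psi'''|\le C\sigma^3$, that is,
$$\Big|\frac{d(1/\sigma)}{dt}\Big|=\Big|\frac{d\log\sigma}{ds}\Big|\le C.\tag{9}$$
The coordinate $s$ ranges over all of $\mathbb R$. Otherwise (9) would make $\psi$ finite at an endpoint of its domain.

Put $D_i=D_\psi(\theta_i\|t)$, $\pi_i=e^{-D_i}$ and $\bar\pi=\sum_i\pi_i$. At $y=g(t)$, the likelihood ratio of $\theta_i$ to $t$ equals $\pi_i$. So in the coordinate $s$, the density of $P_i$ lies between $\pi_i/8$ and $\pi_i$.

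**Lemma 3.** *Let $D=D_\psi(\theta\|\cdot)$, and let $s_\theta$ be the coordinate of $\theta$.*

*(a) $|dD/ds|=\sigma|t-\theta|\le C(1+D)$.*

*(b) If $s$ lies between $s_\theta$ and $s'$, then $D(s')-D(s)\ge c(|s'-s|-1)$.*

*(c) $\int(1+D)^2e^{-D/8}ds\le C$, and $\int_{D>8L}(1+D)^2e^{-D/2}ds\le CN^{-3}$.*

*Proof.* By (9), there is $c_0\le1/2$ such that $\sigma$ changes by a factor of at most two within distance $c_0/\sigma(t)$ of $t$. If $\sigma|t-\theta|\ge2c_0$, the integral formula for $D$ gives $D\ge c_0\sigma|t-\theta|/8$. This proves (a).

If $\sigma|t-\theta|\le c_0$, then $|s-s_\theta|\le1$. So $D$, which increases away from $s_\theta$, has slope of modulus at least $c_0$ outside that interval. This proves (b), and (c) follows. □

Define a matrix $\Gamma$, a seminorm and a leverage by
$$\|v\|_\Gamma^2=v^\top\Gamma v=\int\frac{\sum_{i<k}\pi_i\pi_k\,\sigma^2(v_i-v_k)^2}{1+\bar\pi}\,ds,$$
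$$\|v\|_{\rm loc}=\max_{i\ne k}\frac{|v_i-v_k|}{|\theta_i-\theta_k|+1/\sigma(\theta_i)+1/\sigma(\theta_k)},\qquad\lambda=\sup_{v\ne0}\frac{\|v\|_{\rm loc}^2}{\|v\|_\Gamma^2}.$$
As with leverage in least squares, replicating the design $r$ times divides $\lambda$ by at least $r$. By (9) and Lemma 3(a),
$$\begin{aligned}\sigma|v_i-v_k|&\le C\|v\|_{\rm loc}\big(1+\sigma|t-\theta_i|+\sigma|t-\theta_k|\big)\\&\le C\|v\|_{\rm loc}(1+D_i+D_k).\end{aligned}\tag{10}$$

The neighborhood $\mathcal U(u,\nu)$ consists of the models $(u',\nu')$, with laws $P_i'$, such that
$$\|u'-u\|_{\rm loc}\le1,\qquad\Big|\log\frac{dP_i'}{dP_i}\Big|\le1+\frac{D_i}{4L}\quad\text{for all }i.$$
The measure $\nu'$ need not be log-concave. Call an index $i$ *near* $s$ if $D_i(s)\le8L$. Define $\Gamma_0$ like $\Gamma$, with denominator $\bar\pi$ in place of $1+\bar\pi$. Its integrand equals
$$V(s)=\sigma^2\min_m\sum_i\pi_i(v_i-m)^2.$$

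### 6.2 Hiding a Change of Parameter in the Link

**Lemma 4.** *If $\|v\|_{\rm loc}\le c/L^2$, there is a measure $\nu'$ with $(u+v,\nu')\in\mathcal U(u,\nu)$ and*
$$\sum_i\mathrm{KL}(P_i'\|P_i)\le C\big(\|v\|_{\Gamma_0}^2+\|v\|_{\rm loc}^2\big).$$

*Proof.* Put $\eta=\|v\|_{\rm loc}$. If some index is near $s$, let $m(s)=\sum_k\pi_kv_k/\bar\pi$. In this case $\bar\pi\ge N^{-8}$, and splitting the sum at $D_k=20L$ gives $\sum_k\pi_k(1+D_k)/\bar\pi\le CL$. If no index is near $s$, let $m(s)=v_k$, where $\theta_k$ is closest to $t$. In both cases, (10) and Lemma 3(a) give
$$\sigma|v_i-m|\le C\eta\,(L+\sigma|t-\theta_i|).\tag{11}$$

Let $df/dy=m$ and $\nu'=e^{-f}\nu$. Then
$$\frac{dP_i'}{dP_i}=\frac{e^{\zeta_i}}{\mathbb E_ie^{\zeta_i}},\qquad\zeta_i(s)=\int_{s_{\theta_i}}^s\sigma\,(v_i-m)\,ds'.$$
By (11) and Lemma 3(a,b),
$$|\zeta_i|\le C\eta\big(L|s-s_{\theta_i}|+D_i\big)\le C\eta L(1+D_i).$$
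The right side is a small multiple of $(1+D_i)/L$. Lemma 3(c) then gives $|\log\mathbb E_ie^{\zeta_i}|\le1/2$, so the new model lies in $\mathcal U(u,\nu)$.

Bounding KL by $\chi^2$ and splitting at $D_i=8L$,
$$\mathrm{KL}(P_i'\|P_i)\le C\,\mathbb E_i\big[\zeta_i^2e^{2|\zeta_i|}\big]\le C\int\zeta_i^2\pi_i\,ds+C\eta^2L^2N^{-3}.$$
By Lemma 3(b), $|\zeta_i|\sqrt{\pi_i}$ is bounded by the convolution of $|\zeta_i'|\sqrt{\pi_i}$ with $Ce^{-c|s|}$. Young's inequality gives
$$\int\zeta_i^2\pi_i\,ds\le C\int\sigma^2(v_i-m)^2\pi_i\,ds.$$
Now sum over $i$. Where some index is near, the integrands add up to $V$. The rest contributes at most $C\eta^2N^{-2}$, by (11) and Lemma 3(a,c). □

Say that the design has *no gaps* if consecutive values of the sorted $\theta_i$ are at most one apart in arc length. To handle other designs we use $\nu*\nu$, which is log-concave and has link $2g$.

**Lemma 5.** *If the design has no gaps, then $\Gamma_0\preceq C\Gamma$. For every design, $\Gamma_0(\nu*\nu)\preceq C\,\Gamma(\nu)$.*

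*Proof.* Let $s_-$ and $s_+$ be the extreme coordinates of the $\theta_i$. With no gaps, Lemma 3(a) gives $\bar\pi\ge c$ on $[s_--1,s_++1]$. The two integrands are comparable there.

For $s_+\le s\le s'$, let $t\le t'$ be the corresponding parameters and $d=D_\psi(t\|t')$. The integral formula gives $D_i(t')\ge D_i(t)+d$. By (9) and Lemma 3(a), $\sigma(t')/\sigma(t)\le C(1+d)$. Thus
$$V(s')\le C(1+d)^2e^{-d}\,V(s),$$
and Lemma 3(c) yields $\int_s^\infty V\le CV(s)$. Average this over $s\in[s_+,s_++1]$. The left tail is symmetric, which proves the first claim.

Passing to $\nu*\nu$ multiplies $\sigma$ and $ds$ by $\sqrt2$ and squares each $\pi_i$. Put $Q=\sum_{i<k}\pi_i\pi_k(v_i-v_k)^2$, and consider
$$\min_m\sum_i\pi_i^2(v_i-m)^2=\frac{\sum_{i<k}\pi_i^2\pi_k^2(v_i-v_k)^2}{\sum_l\pi_l^2}.$$
The left side is at most $Q/\bar\pi$, because $\pi_i\le1$. The right side is at most $Q/2$, because $2\pi_i\pi_k\le\sum_l\pi_l^2$. The common value is therefore at most $2Q/(1+\bar\pi)$. □

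### 6.3 Matching Bounds

**Theorem 2.** *Let $\nu$ have a log-concave density. Suppose that $\Gamma$ is positive definite and $\lambda\le c/(n\log^6N)$.*

*(i) Under every $(u',\nu')\in\mathcal U(u,\nu)$, with probability at least $1-1/N$,*
$$\|\hat w-u'\|_\Gamma^2\le Cn\log^6N.$$

*(ii) Suppose the design has no gaps. For every estimator $\tilde w$ there is $(u',\nu')\in\mathcal U(u,\nu)$ under which, with probability at least $1/4$,*
$$\|\tilde w-u'\|_\Gamma^2\ge cn.$$

*(iii) With arbitrary gaps, the conclusion of (ii) holds over $\mathcal U(u,\nu*\nu)$, with the same $\Gamma$.*

*Proof.* (i) Let $H$ and $W$ refer to the true model $(u',\nu')$, and suppose first that $\|v\|_{\rm loc}\le1$. Put $\omega=c_1/L$ for a small constant $c_1$.

By Lemma 3(a), each $1+D_l$ changes by a factor within $1\pm1/(4L)$ on $[s,s+\omega]$. On that interval, the density of $P_l'$ is therefore at most
$$C\pi_l(s)^{1-1/(2L)}\le C\big(\pi_l(s)+1/N\big).$$
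It is at least $c\pi_l(s)$ if $l$ is near $s$.

Let $i$ and $k$ be near $s$. Place $y_i$ at $s$, and $y_k$ in $[s+\omega/2,s+\omega]$. The density bound gives
$$W(y_i,y_k)\ge\frac c{L(1+\bar\pi(s))}.$$
By (9), $|y_i-y_k|$ is of order $\omega\sigma$. By Lemma 3(a) and (10), both $|\alpha_{ik}(u')|$ and $|\alpha_{ik}(v)|$ are at most $C$. So (2) gives $h\ge c\,\omega^2\sigma^2(v_i-v_k)^2$. Integrating over the two responses,
$$H(u'+v)\ge\frac c{L^4}\int\frac{\sum_{i<k\ \text{near}}\pi_i\pi_k\,\sigma^2(v_i-v_k)^2}{1+\bar\pi}\,ds.$$

In an omitted pair, let $i$ be the index with the larger divergence, so that $D_i>8L$. Use (10), the bound $\sum_k\pi_k/(1+\bar\pi)\le1$, and Lemma 3(c). The omitted pairs contribute at most $CN^{-2}\|v\|_{\rm loc}^2\le\frac12\|v\|_\Gamma^2$ to $\|v\|_\Gamma^2$.

Since $H$ is monotone along rays, it follows that for all $v$,
$$H(u'+v)\ge cL^{-4}\min\{\|v\|_\Gamma^2,\,1/\lambda\}.$$
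Theorem 1 bounds this minimum by $CnL^6$ at $v=\hat w-u'$. The hypothesis on $\lambda$ rules out the second entry.

(ii) and (iii). Let $\rho^2=c_2n$ for a small constant $c_2$. By volume comparison, the $\Gamma$-ball of radius $\rho$ contains $4^n$ points $v$ at mutual distances at least $\rho/4$. Each satisfies $\|v\|_{\rm loc}^2\le\lambda\rho^2\le c/L^6$.

Apply Lemma 4 to $\nu$ for (ii), and to $\nu*\nu$ for (iii). The latter changes $\|\cdot\|_{\rm loc}$ by a factor of at most $\sqrt2$. By Lemma 5, each resulting model has divergence at most $Cc_2n$ from one common law. By Fano's inequality, every test among these models errs with average probability at least
$$1-\frac{Cc_2n+\log2}{n\log4}\ge\frac14.$$
An estimate with error below $\rho/8$ identifies the model, so both claims follow. □

## 7 Discussion and Related Work

**Objective:** Like [1], we aim at parameter recovery. The Isotron family [9] aims at prediction and assumes only a monotone conditional mean. In that larger model the length of $u$ is not identifiable. For its direction, Dai et al. [7] prove a finite-sample rate of $N^{-1/3}$ up to logarithms, and Balabdaoui et al. [3] prove asymptotic $\sqrt N$-consistency under smoothness. Our results do not cover that model.

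**Method:** Conditioning on the order statistics goes back to Kalbfleisch [10]. The pairwise loss is due to Liang and Qin [12]. Our contribution is the choice of pairs by rank distance, and the analysis that this choice permits.

Several tools are borrowed. The graph resembles Kleinberg's small-world graph [11]. Splitting a dependent sum by a coloring follows Janson [8]. The sum in Lemma 1 is Shtarkov's [18], and regret bounds of order $n\log N$ for logistic regression with unbounded parameters are known; see [16]. Inequality (9) is the self-concordance used by Bubeck and Eldan [6].

**Assumptions:** Model (1) is known as the proportional likelihood ratio model. Luo and Tsai [14] give fixed-dimensional asymptotics for its maximum likelihood estimator, and Rathouz and Gao [17] study a mean parametrization.

The closest finite-sample work is that of Ning, Zhao and Liu [15]. They analyze the all-pairs loss for independent, identically distributed covariates under regularity conditions. They also treat sparse $u$ and inference on single coordinates, which we do not.

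Model (1) can also be read as inverse entropic optimal transport. The bounds of Andrade, Peyré and Poon [2] for that problem assume compact supports and grow exponentially with the norm of the parameter. Theorem 1 has none of these restrictions.

**Guarantees:** Compared with [1, Theorem 6], we bound the distance to $u$ itself, and we remove uniform convexity and the regularizer. The cost per iteration has the same order. Proposition 1 shows that the gain over the all-pairs estimator is a power of $N$ on some designs, so no sharper analysis of that estimator could close the gap. In the regular regimes of [2, 14, 15], the earlier rates have fewer logarithmic factors than ours.

## 8 Conclusion

One sort and one logistic regression on $O(N\log N)$ pairs recover the parameter of a canonical GLM whose link is unknown. The error bound holds for every design and every family. For log-concave families it is optimal up to logarithms at each design with small leverage and no gaps. When there are gaps, our lower bound is for the link $2g$ in place of $g$. Removing that factor, reducing the logarithms, and finding the optimal error at each design for discrete families are left open.
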